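# Median-of-means without a mean: how far from linear is the median?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Median-of-means (MOM) estimators return the point whose projections best fit the medians of the projected data. Their analyses take for granted that some point fits well, either because a mean exists or by assumption. We ask when this is automatic. For every norm on $\mathbb R^d$, we determine the worst ratio, over all distributions, between the error of the best fit and the largest median absolute deviation of a projection. It is of order $\log n$, where $n$ is the largest dimension of a subspace $2$-isomorphic to $\ell_\infty^n$. In particular it is bounded for the Euclidean, $\ell_1$ and nuclear norms. The ratio is of order $\log\min(s,d/s)$ for $s$-sparse directions and $\log(d/r)$ for matrices of rank $r$. This gives sharp guarantees for MOM estimators with no moment, symmetry or centring assumption.

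## 1 Introduction

Taking medians of one-dimensional projections is an old way of building robust estimators, going back to Stahel and Donoho (see [25]). It is also the basis of recent subgaussian mean estimators [16]. Given block means $\bar X_1,\dots,\bar X_K$ and a symmetric set $V$ of directions, Depersin [4] studies

$$\hat\mu_K\in\operatorname*{argmin}_{a}\ \sup_{v\in V}\ \operatorname{Med}_k\langle \bar X_k-a,v\rangle. \tag{1}$$

He takes for $V$ the extreme points of a dual ball, the sparse vectors, or the low-rank matrices. The analysis has two ingredients.

- **Concentration in each direction.** Each projection of a block mean falls in a short interval with probability $15/16$. The main lemma of [4] makes this uniform over $V$ once $K\gtrsim \mathrm{VC}(V)$. That lemma is about Boolean functions and involves no moment.
- **A common centre.** All these intervals lie around the projections of a single point. In [4], as in the more recent [1, 3], this point is the mean. Works that allow laws without a mean [5, 6] postulate a location parameter.

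*Does the first ingredient imply the second?* The median of $\langle Y,v\rangle$ is not linear in $v$, so nothing says a priori that the minimum in (1) is small. To our knowledge this question has not been asked.

Two examples show the difficulty. First, let $Y$ have independent coordinates with $\mathbb P(Y_i>t)=1/t$ for $t\ge1$. Every projection with $\|v\|_1\le1$ is concentrated at scale $1$. Yet each coordinate has median $2$, while their average has median about $\log d$. No point fits these medians to within $o(\log d)$.

Second, take a standard Gaussian law and move a tenth of its mass to a distant point of the diagonal. The origin fits the medians of all Euclidean unit directions to within $O(1)$. But the coordinatewise and geometric medians miss them by order $\sqrt d$ (see [15]). So the usual multivariate medians do not provide a centre even when there is one.

We measure concentration by the median absolute deviation (MAD), which controls only half of the mass. We then find the worst error of the best fit, in units of the largest MAD, for the three geometries of [4].

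- **General norms.** It is of order $\log n$, where $n$ is the largest dimension of a nearly cubical section of the unit ball. Both bounds hold for each individual norm.
- **Sparse directions.** It is of order $\log\min(s,d/s)$, and so is largest at $s=\sqrt d$.
- **Low-rank directions.** It is of order $\log(d/r)$.

The best bounds we can extract from earlier work come from the theory of quasi-linear maps [11, 14]. They require concentration with probability above $2/3$. They give $O(\log d)$ for a general norm, and $O(1)$ when the dual norm has nontrivial type or is $\ell_\infty$. Section 5 gives a detailed comparison.

Throughout, $c$ and $C$ are positive universal constants, and $\lesssim$ and $\asymp$ hide such constants.

## 2 Warm-up: directional medians, cubes and general norms

### 2.1 Directional medians

For a real random variable $Z$, let $\operatorname{Med}Z$ be the midpoint of its interval of medians, and let

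$$\operatorname{MAD}Z=\inf\{t\ge0:\ \mathbb P(|Z-\operatorname{Med}Z|\le t)>1/2\}.$$

For the empirical law of an odd number of points, these are the usual median and MAD.

**Setting 1.** $V$ is a bounded symmetric set spanning a Euclidean space, and $Y$ is an arbitrary random vector in that space. We write

$$m(v)=\operatorname{Med}\langle Y,v\rangle,\qquad \sigma_V=\sup_{v\in V}\operatorname{MAD}\langle Y,v\rangle,\qquad \Delta_V=\min_a\ \sup_{v\in V}|m(v)-\langle a,v\rangle|.$$

We let $\kappa(V)\in[0,\infty]$ be the best constant such that $\Delta_V\le\kappa(V)\,\sigma_V$ for every $Y$.

When $Y$ is uniform on the block means, $\Delta_V$ is the optimal value of (1).

### 2.2 General norms

Let $\|\cdot\|$ be a norm on $\mathbb R^d$, with dual norm $\|\cdot\|_*$ and dual unit ball $\mathcal B^*$.

**Definition 1.** The *cube dimension* of $\|\cdot\|$ is the largest $n$ for which there are $x_1,\dots,x_n\in\mathbb R^d$ with

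$$\max_i|\alpha_i|\le\Big\|\sum_i\alpha_ix_i\Big\|\le2\max_i|\alpha_i|\qquad\text{for all }\alpha\in\mathbb R^n.$$

**Theorem 1.** *For every norm of cube dimension $n$,*

$$1+\kappa(\mathcal B^*)\asymp\log(2n).$$

The parallelogram law gives $n\le4$ for the Euclidean norm, hence the following.

**Corollary 1.** *There is a universal constant $C_0$ such that every random vector $Y$, in any dimension, admits a point $a$ with*

$$\sup_{\|v\|_2\le1}\big|\operatorname{Med}\langle Y,v\rangle-\langle a,v\rangle\big|\le C_0\sup_{\|v\|_2\le1}\operatorname{MAD}\langle Y,v\rangle .$$

For instance, suppose that $v\mapsto\operatorname{MAD}\langle Y,v\rangle$ is within a factor $\lambda$ of some Euclidean norm. Then some point has Stahel–Donoho outlyingness $\sup_v|m(v)-\langle a,v\rangle|/\operatorname{MAD}\langle Y,v\rangle$ at most $C_0\lambda$.

**Remark 1.** Let $\varepsilon_i$ be independent random signs. The $\ell_p$ and Schatten-$p$ norms satisfy $\mathbb E\|\sum\varepsilon_ix_i\|^p\ge\sum\|x_i\|^p$ for $2\le p<\infty$, and $\mathbb E\|\sum\varepsilon_ix_i\|^2\ge c\sum\|x_i\|^2$ for $1\le p\le2$ [24]. So $n\le\max(C,2^p)$, while coordinate vectors give $n\ge\min(d,\lfloor2^p\rfloor)$. On $\mathbb R^d$ and on $d\times d$ matrices respectively, we get

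$$1+\kappa(\mathcal B^*)\asymp\min(p,\log 2d),\qquad 1\le p\le\infty .$$

By the Maurey–Pisier theorem [18], $\kappa$ is bounded over the finite-dimensional subspaces of a Banach space exactly when that space has finite cotype.

### 2.3 A hidden first moment

The main step is to show that concentration in every direction forces a first moment on a large event.

**Lemma 1.** *Suppose that for each $v\in\mathcal B^*$, some interval of length $2$ contains $\langle Y,v\rangle$ with probability at least $1/2$. Then there is a bounded Borel set $A$ with $\mathbb P(Y\in A)\ge0.48$ such that $a=\mathbb E[Y\mid Y\in A]$ satisfies*

$$\sup_{v\in\mathcal B^*}\mathbb E\big[\,|\langle Y-a,v\rangle|\ \big|\ Y\in A\big]\le C\log(2n).$$

The intervals may be placed anywhere, and the half of the mass that they capture may change with $v$. The set $A$ is the same for all $v$. Since $A$ may carry less than half of the mass, its mean need not fit the medians. We will show that when it does not, the complement of $A$ contains a second cluster whose mean does.

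## 3 Sparse directions and other test sets

### 3.1 Sparse directions

Let $\mathcal U_s$ be the set of vectors of $\mathbb R^d$ with at most $s$ nonzero coordinates and Euclidean norm at most $1$. Theorem 1 does not apply to it, because a bound on the MAD does not pass to convex hulls.

**Theorem 2.** *For $1\le s\le d$,*

$$1+\kappa(\mathcal U_s)\asymp\log\big(2\min(s,d/s)\big).$$

Corollary 1 gives a centre on each support of size $s$. Theorem 2 measures the cost of gluing these centres together.

### 3.2 Low-rank directions

Let $\mathcal M_r$ be the set of symmetric $d\times d$ matrices of rank at most $r$ and Frobenius norm at most $1$. These are the directions used for covariance estimation in [4].

**Theorem 3.** *For $4\le r\le d$,*

$$1+\kappa(\mathcal M_r)\asymp\log(2d/r).$$

### 3.3 General dictionaries

The VC bound of [4] for sparse vectors holds over any dictionary. Theorem 2 does not.

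Take the dictionary $w_i=e_{i+1}-e_i$, with indices modulo $d$. Let $Y_j=(j-J)\bmod d$, with $J$ uniform. Then $\langle Y,w_i\rangle=1$ unless $J=i+1$. A combination of fewer than $d/2$ of these projections is therefore constant with probability above $1/2$, and its MAD is zero. But $m(w_i)=1$ for all $i$ and $\sum_iw_i=0$, so no point fits the medians exactly. Hence $\kappa=\infty$, and VC-dimension gives no control on $\kappa$.

## 4 An estimator that needs no moment

**Setting 2.** $Y_1,\dots,Y_N$ are i.i.d. with an arbitrary law. We observe $X_1,\dots,X_N$, which agree with them outside a set $\mathcal O$ chosen by an adversary. The indices are split into $K$ blocks of equal size, with block means $\bar Y_k$ and $\bar X_k$. We put $m(v)=\operatorname{Med}\langle\bar Y_1,v\rangle$ and let $\tau$ satisfy

$$\mathbb P\big(|\langle\bar Y_1,v\rangle-m(v)|\le\tau\big)\ge15/16\qquad\text{for all }v\in V .$$

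Every law admits a finite $\tau$, and the estimator does not use it. If the projections have variance at most $\sigma^2$, one can take $\tau=8\sigma\sqrt{K/N}$.

Let $V_0\subset V$ be symmetric, with the same closed convex hull as $V$. For $V=\mathcal B^*$ one may take the extreme points. As in [4], $\mathrm{VC}(V_0)$ is the VC-dimension of the half-spaces $\{x:\langle x,v\rangle\ge0\}$, $v\in V_0$.

**Theorem 4.** *Let $\hat\mu_K$ be the estimator (1) with test set $V_0$. If $K\ge C(\mathrm{VC}(V_0)\vee|\mathcal O|)$, then with probability at least $1-e^{-K/128}$,*

$$\sup_{v\in V}|\langle\hat\mu_K,v\rangle-m(v)|\le\big(2+3\kappa(V)\big)\tau .$$

*Conversely, for each set $V$ in Theorems 1–3 and each block size, there are a law and a valid $\tau>0$ for which every point has error at least $(c\,\kappa(V)-C)\tau$.*

So VC-dimension gives the number of blocks, and $\kappa$ gives the attainable accuracy.

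## 5 Conclusion: earlier work and discussion

**Quasi-linear maps.** Suppose each projection is within $\tau\|v\|_*$ of its median with probability above $2/3$. Any three such events meet, so

$$|m(u+v)-m(u)-m(v)|\le2\tau(\|u\|_*+\|v\|_*).$$

Such maps are called quasi-linear. Kalton's estimates [11] place them within $O(\tau\log d)$ of a linear map, and within $O(\tau)$ when $\|\cdot\|_*$ has nontrivial type, with a constant depending on that type. Kalton and Roberts [14] obtain $O(\tau)$ on $\ell_\infty$.

Whether finite cotype of $\|\cdot\|$ suffices for all quasi-linear maps is a question of Kalton (see [12]). Theorem 1 answers its analogue for medians, with the exact order for every norm. It also works at level $1/2$, where the three-event argument is unavailable. It does not settle Kalton's question.

**Borrowed ideas.** Lemma 3 adapts the exhaustion argument of Nikishin and Maurey [19, 17]. We run it on pairs of points, since no centre is available. Lemma 4 is a quantitative form of Rosenthal's disjointness argument [22]. Our lower bounds use the centring of St. Petersburg-type sums [8], which is Ribe's functional [21]. Its matrix form is related to the Kalton–Peck map [13]. The doubling in Section 6.6 is in the spirit of Enflo, Lindenstrauss and Pisier [7], and the doubling in Section 6.5 is the crossover dynamics of [20].

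**Robust statistics and geometry.** In [23, 9], large subsets of bounded covariance are extracted from data that are already concentrated around a centre. Dimension-free theorems of Tverberg and centrepoint type [2, 10] have errors proportional to the diameter of the data and are governed by type. Here the scale is that of one projection, and cotype is what matters.

**Open points.** We have not optimised constants, and we do not know the best $C_0$. We also do not address the computation of (1).

## 6 Proofs

### 6.1 Some facts about medians

An interval of probability above $1/2$ contains the median. The map $m$ is Borel and satisfies $m(tv)=tm(v)$ for all real $t$. By tightness it is bounded on bounded sets, so $\Delta_V$ is finite and the minimum defining it is attained. Translating $Y$ changes neither $\Delta_V$ nor $\sigma_V$.

**Lemma 2.** *$\Delta_V=\sup\mathbb E\,m(v)$, where the supremum is over centred random vectors $v$ taking finitely many values in $V$.*

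*Proof.* For such a $v$ and any $a$, we have $\mathbb Em(v)=\mathbb E[m(v)-\langle a,v\rangle]$. So the supremum is at most $\Delta_V$.

Let $D<\Delta_V$. Since $V$ is symmetric and $m$ is odd, the half-spaces $\{a:m(v)-\langle a,v\rangle\le D\}$, $v\in V$, have empty intersection. Finitely many of them already cut out a compact set, so some finite subfamily has empty intersection. Farkas' lemma gives convex weights $\lambda_i$ with $\sum\lambda_iv_i=0$ and $\sum\lambda_im(v_i)>D$. ∎

### 6.2 Proof of Lemma 1

Let $P$ be the law of $Y$.

**Lemma 3.** *Under the hypothesis of Lemma 1, there is a bounded Borel set $\Omega$ with $P(\Omega)\ge0.49$ such that, for all $v\in\mathcal B^*$ and $t>0$,*

$$P^{\otimes2}\big\{(y,y')\in\Omega^2:\ |\langle y-y',v\rangle|>t\big\}\le4000/t .$$

*Proof.* Let $Q$ be the restriction of $P$ to a ball $\{\|y\|\le R\}$ of probability at least $0.995$, with $R>0$. Let $\Lambda=2000$. For a finite family $W=(w_i)$ of vectors, set

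$$\rho_W(y,y')=\max_i|\langle y-y',w_i\rangle|,\qquad J(W)=Q^{\otimes2}(\rho_W>1)-\Lambda\sum_i\|w_i\|_* .$$

The empty family has $\rho_W=0$ and $J=0$. Choose $W$ with $J(W)\ge0$ and $J(W)\ge\sup J-\Lambda/(2R)$, and write $\rho=\rho_W$. Then $\sum\|w_i\|_*\le1/\Lambda$. Comparing $W$ with the family obtained by adding $v/t$ gives

$$Q^{\otimes2}\big(\rho\le1,\ |\langle y-y',v\rangle|>t\big)\le\frac\Lambda t+\frac\Lambda{2R}\le\frac{2\Lambda}t \tag{2}$$

for $t\le2R$. For $t>2R$ the left side is zero.

It remains to find a large set of $\rho$-diameter at most $1$. Let $w=\sum\eta_iw_i$, with $\eta_i$ independent and uniform on $[-1,1]$. If $\rho(y,y')>1/2$, then given all but one of the $\eta_i$, the variable $\langle y-y',w\rangle$ is uniform on an interval of length above $1$. By Fubini's theorem, some realisation of $w$ satisfies

$$Q^{\otimes2}\big(\rho>1/2,\ |\langle y-y',w\rangle|\le2/\Lambda\big)\le4/\Lambda .$$

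Since $\Lambda w\in\mathcal B^*$, there is a set $S$ with $Q(S)\ge0.495$ on which $\langle y,w\rangle$ varies by at most $2/\Lambda$. Hence some $y_0\in S$ has

$$Q\{y\in S:\rho(y,y_0)>1/2\}\le\frac{4}{0.495\,\Lambda}\le0.005 .$$

The set $\Omega=\{y:\|y\|\le R,\ \rho(y,y_0)\le1/2\}$ has probability at least $0.49$, and $\rho\le1$ on $\Omega^2$. Now apply (2). ∎

**Lemma 4.** *Let $Q$ be a probability measure with bounded support. Suppose there are numbers $c_v$ such that $f_v(y)=\langle y,v\rangle-c_v$ satisfies $Q(|f_v|>t)\le1/t$ for all $v\in\mathcal B^*$ and $t>0$. Then some Borel set $A$ with $Q(A)\ge0.99$ has*

$$M(A):=\sup_{v\in\mathcal B^*}\int_A|f_v|\,dQ\ \le\ M_0:=100+10\log(n+1).$$

*Proof.* The numbers $c_v$ are bounded, so $M(\mathbb R^d)<\infty$. Suppose that $Q(A)\ge1/2$ and $M=M(A)>M_0$, and put $T=e^{M/10-1}$. We claim that removing mass at most $(n+1)/T$ from $A$ lowers $M(A)$ to at most $0.9M$.

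For every $v$,

$$\int_{|f_v|\le T}|f_v|\,dQ\le\int_0^T\min(1,1/t)\,dt=M/10 .$$

Start from $A_0=A$. While $M(A_{j-1})>0.9M$, choose $v_j\in\mathcal B^*$ with $\int_{A_{j-1}}|f_{v_j}|\,dQ>0.9M$. Set $D_j=A_{j-1}\cap\{|f_{v_j}|>T\}$ and $A_j=A_{j-1}\setminus D_j$. The sets $D_j$ are disjoint, and

$$Q(D_j)\le1/T,\qquad\int_{D_j}|f_{v_j}|\,dQ\ge0.8M,\qquad\int_{A\setminus D_j}|f_{v_j}|\,dQ\le0.2M .$$

Suppose that $n+1$ steps are made. Then $Q(\bigcup_{j\le n+1}D_j)\le(n+1)/T\le0.01$. Let $b$ be the barycentre of $Q(\cdot\mid A)$. The function $\langle y-b,v\rangle$ differs from $f_v$ by a constant of absolute value at most $M/Q(A)\le2M$. Define

$$x_j=\int_{D_j}\operatorname{sign}(f_{v_j}(y))\,(y-b)\,dQ(y).$$

Let $\max_j|\alpha_j|=1$. Testing against any $v\in\mathcal B^*$ gives

$$\Big\|\sum_j\alpha_jx_j\Big\|\le M+0.02M .$$

Testing against $v_i$, where $|\alpha_i|=1$, gives

$$\Big\|\sum_j\alpha_jx_j\Big\|\ge0.8M-0.2M-0.02M .$$

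Since $1.02/0.58<2$, these $n+1$ vectors, once rescaled, contradict the definition of $n$. This proves the claim.

Apply the claim repeatedly, starting from $\mathbb R^d$, until $M(A)\le M_0$. Successive values of $M$ above $M_0$ differ by at least $10$. So the total mass removed is at most

$$(n+1)e^{1-M_0/10}\sum_{j\ge0}e^{-j}<0.01 .$$

In particular, the condition $Q(A)\ge1/2$ holds throughout. ∎

*Proof of Lemma 1.* Let $P_\Omega=P(\cdot\mid\Omega)$, and let $c_v$ be the median of $\langle y,v\rangle$ under $P_\Omega$. For i.i.d. real variables $Z,Z'$ one has $\mathbb P(|Z-\operatorname{Med}Z|>t)\le2\,\mathbb P(|Z-Z'|>t)$. So Lemma 3 gives $P_\Omega(|\langle y,v\rangle-c_v|>t)\le C/t$.

After rescaling, Lemma 4 gives $A\subset\Omega$ with $P(A)\ge0.49\times0.99\ge0.48$, on which $|\langle y,v\rangle-c_v|$ has conditional mean at most $C\log(2n)$. Replacing $c_v$ by $\langle a,v\rangle$ at most doubles this mean. ∎

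### 6.3 Proof of the upper bound in Theorem 1

By scaling, it suffices to show that $\sigma_{\mathcal B^*}<1$ implies $\Delta_{\mathcal B^*}\lesssim\log(2n)$. For $v\in\mathcal B^*$, the slab

$$S_v=\{y:|\langle y,v\rangle-m(v)|<1\}$$

then has $P(S_v)>1/2$. By Fatou's lemma, $\mathbb P(|\langle Y,u\rangle-m(v)|<1)>1/2$ for all $u$ near $v$, and so $|m(u)-m(v)|<1$ for those $u$. This has the following consequence.

> $(\ast)$ Let $\Gamma\subset\mathcal B^*$ be connected. If $m$ takes no value in $(t,t+1)$ on $\Gamma$, then either $m\le t$ on all of $\Gamma$, or $m\ge t+1$ on all of $\Gamma$.

Let $\ell=C\log(2n)\ge1$ be the bound in Lemma 1. Take $A$ from that lemma, and translate $Y$ so that $a=0$. If $|m|\le240\ell$ on $\mathcal B^*$, we are done. Otherwise there is $v_0$ with $\|v_0\|_*\le1/2$ and $m(v_0)>120\ell$.

Call $v\in\mathcal B^*$ *far* if $|m(v)|>100\ell+1$. For such $v$, Markov's inequality gives $P(S_v\cap A)\le0.01$, so $P(S_v\setminus A)>0.49$. Since $P(A^c)\le0.52$, the law $P'=P(\cdot\mid A^c)$ satisfies

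$$P'(S_v)\ge0.94\qquad\text{for every far }v. \tag{3}$$

**The law $P'$ is concentrated in every direction.** Let $\|w\|_*\le1/2$. Changing the sign of $w$ if needed, assume $P'(\langle y,w\rangle\ge0)\ge1/2$. Let $u_t=v_0+tw$ for $t\in[0,1]$.

If $u_t$ is far, then by (3) some $y\in S_{u_t}\cap S_{v_0}$ has $\langle y,w\rangle\ge0$. Hence

$$m(u_t)>\langle y,u_t\rangle-1\ge\langle y,v_0\rangle-1>m(v_0)-2\ge100\ell+2 .$$

So $m$ avoids $(100\ell+1,100\ell+2)$ on the segment, and $(\ast)$ shows that $u_1$ is far. On $S_{u_1}\cap S_{v_0}$, which has $P'$-probability at least $0.88$, the projection $\langle y,w\rangle$ stays in an interval of length $4$.

**The second cluster fits the far directions.** We have shown that $P'$ satisfies the hypothesis of Lemma 1 with intervals of length $8$. This gives a set $A'$ with $P'(A')\ge0.48$, and a point $a'$ such that $|\langle y-a',v\rangle|$ has mean at most $4\ell$ under $P'(\cdot\mid A')$ for all $v\in\mathcal B^*$.

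If $v$ is far, then $P'(S_v\mid A')>1/2$ by (3). By Markov's inequality, some $y\in S_v$ has $|\langle y-a',v\rangle|\le8\ell$. Thus

$$|m(v)-\langle a',v\rangle|\le9\ell\qquad\text{for every far }v. \tag{4}$$

**Conclusion of the proof.** The convex set $\Gamma=\{v\in\mathcal B^*:\langle a',v\rangle\ge111\ell\}$ contains $v_0$ by (4). Its far points have $m\ge102\ell\ge100\ell+2$, and its other points have $m\le100\ell+1$. By $(\ast)$, every point of $\Gamma$ is far, and so is every point of $-\Gamma$.

A direction $v$ that is not far therefore satisfies $|m(v)-\langle a',v\rangle|\le101\ell+111\ell$. Together with (4), this gives $\Delta_{\mathcal B^*}\le212\ell$. ∎

### 6.4 General methodology for Theorems 2 and 3

Let $V$ be $\mathcal U_s$ or $\mathcal M_r$. By scaling, assume $\sigma_V\le1$. Write $\Delta=\Delta_V$, and let $a^*$ attain $\Delta$.

Suppose that a subspace $E$ satisfies $\operatorname{MAD}\langle Y,v\rangle\le\|v\|_2$ for all $v\in E$. Corollary 1, applied to the projection of $Y$ on $E$, gives $a_E\in E$ with

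$$|m(v)-\langle a_E,v\rangle|\le C_0\|v\|_2\qquad\text{for all }v\in E. \tag{5}$$

We will transform a centred random direction step by step. Each step takes place inside such a subspace, so it changes $\mathbb Em$ by $O(1)$. We stop when the remaining contribution is a small fraction of $\Delta$.

Assume $s\ge4$ or $r\ge4$. Put $q=\lfloor s/4\rfloor$ and $V'=\mathcal U_q$, or $q=\lfloor r/4\rfloor$ and $V'=\mathcal M_q$.

**Lemma 5.** *Suppose that $\mathbb Em(v)\le H+\Delta/14$ for every centred $v$ taking finitely many values in $V'$. Then $\Delta\le14H+16C_0$.*

*Proof.* Split the support or the spectral decomposition of $u\in V$ to write $u=u^{(1)}+\dots+u^{(7)}$ with $u^{(i)}\in V'$. Inequality (5) applies to the span of these pieces, so $m(u)\le\sum_im(u^{(i)})+8C_0$. If $u$ is random and centred, so is a uniformly chosen piece. Lemma 2 then gives $\Delta\le7(H+\Delta/14)+8C_0$. ∎

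### 6.5 Proof of the upper bound in Theorem 2

Translate $Y$ so that $m(e_j)=0$ for all $j$. For $R\subset\{1,\dots,d\}$ with $|R|\le s$, let $a_R\in\mathbb R^R$ be given by (5). For $|R|>s$, let $a_R=0$. Then $\|a_R\|_\infty\le C_0$ and $\|a^*\|_\infty\le\Delta$. If $s\le3$, this already gives $|m|\le3C_0$ on $\mathcal U_s$. So assume $s\ge4$.

Define

$$\tilde m(z)=\langle a_{\operatorname{supp}z},z\rangle,\qquad h(R)^2=4+|R|\,\mathbf 1_{|R|>s},$$

and let $g(R)$ be the restriction of $a_R-a^*$ to $R$. Considering the cases $|R|\le s$ and $|R|>s$ separately, we get

$$|\tilde m(z)-\langle a_R,z\rangle|\le C_0h(R)\|z\|_2\qquad\text{if }\operatorname{supp}z\subset R, \tag{6}$$

$$\|g(R)\|_2\le(C_0+\Delta)h(R),\qquad\|g(R)\|_\infty\le C_0+\Delta. \tag{7}$$

Suppose $R$ is random, the events $\{j\in R\}$ are independent, and $\mathbb E|R|\le s/2$. When $|R|>s$ we have $|R|\le|R|^2/s\le4(|R|-\mathbb E|R|)^2/s$. The variance of $|R|$ is at most $s/2$, so

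$$\mathbb E\,h(R)^2\le6. \tag{8}$$

Let $v$ be as in Lemma 5, with independent copies $v_1,\dots,v_L$. Give each coordinate $j$ an independent uniform colour $\chi(j)\in\{1,\dots,L\}$, and set

$$Z_L(j)=v_{\chi(j)}(j),\qquad F_L=\mathbb E\,\tilde m(Z_L).$$

Then $\mathbb EZ_L=0$ and $\mathbb E\|Z_L\|_2^2\le1$. By (5), $|F_1-\mathbb Em(v)|\le C_0$.

**Doubling.** Take independent copies $Z,Z'$ of $Z_L$, and swap each coordinate between them independently with probability $1/2$. The resulting vectors $Z^+$ and $Z^-$ both have the law of $Z_{2L}$, and $Z^++Z^-=Z+Z'$.

All four vectors are supported in $R=\operatorname{supp}Z\cup\operatorname{supp}Z'$. Given the $2L$ underlying copies of $v$, the events $\{j\in R\}$ are independent and the expected size of $R$ is at most $2q\le s/2$. By (6), (8) and the Cauchy–Schwarz inequality, $|F_L-F_{2L}|\le2\sqrt6\,C_0$.

Now let $L$ be a power of two, and let $R\supset\operatorname{supp}Z_L$ be any random set satisfying (8). Using (6) once more and $\mathbb E\langle a^*,Z_L\rangle=0$, we obtain

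$$\mathbb Em(v)\le C\log(2L)+\mathbb E\langle g(R),Z_L\rangle. \tag{9}$$

We bound the last term for two choices of $R$.

**First choice.** Form $R$ by adding each coordinate to $\operatorname{supp}Z_L$ independently with probability $q/d$. Given $v_1,\dots,v_L$, the pairs $(Z_L(j),\mathbf 1_{j\in R})$ are independent and the expected size of $R$ is at most $2q$. So (8) holds.

Let $\bar v=L^{-1}\sum_iv_i$ and $\theta_j=\mathbb P(j\in R\mid v_1,\dots,v_L)\ge q/d$. Then

$$\mathbb E[Z_L(j)\mid v_1,\dots,v_L,R]=\mathbf 1_{j\in R}\,\bar v(j)/\theta_j .$$

The vector with these coordinates has mean squared norm $\mathbb E\sum_j\bar v(j)^2/\theta_j\le d/(qL)$. By (7) and (8),

$$\mathbb E\langle g(R),Z_L\rangle\le(C_0+\Delta)\sqrt{6d/(qL)} .$$

**Second choice.** Take $R=\operatorname{supp}Z_L$, which also satisfies (8). Let

$$R_j=\{j\}\cup\{i\in R:\chi(i)\ne\chi(j)\}.$$

Given the colours, $R_j$ is independent of $v_{\chi(j)}$. Hence $\mathbb E[g(R_j)(j)\,Z_L(j)]=0$.

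If $Z_L(j)\ne0$ and $R\ne R_j$, then another coordinate in the support of $v_{\chi(j)}$ has colour $\chi(j)$. Given $\chi(j)$ and $v_1,\dots,v_L$, this has probability at most $q/L$. By (7),

$$\mathbb E\langle g(R),Z_L\rangle\le2(C_0+\Delta)\frac qL\,\mathbb E\|v\|_1\le2(C_0+\Delta)\frac{q^{3/2}}L .$$

**Conclusion of the proof.** For a suitable power of two $L\asymp\min(d/q,\,q^{3/2})$, one of these two bounds is at most $(C_0+\Delta)/14$. By (9) and Lemma 5,

$$\Delta\lesssim\log(2L)\lesssim\log\big(2\min(s,d/s)\big).\qquad∎$$

### 6.6 Proof of the upper bound in Theorem 3

Here $Y$ and $a^*$ are symmetric matrices. Define $m(M)=\operatorname{Med}\langle Y,M\rangle$ for every square matrix $M$. If $\operatorname{rank}M\le2q$, the symmetric part of $M$ has rank at most $r$ and norm at most $\|M\|_F$. So (5) applies to every subspace consisting of such matrices, and

$$|m(M)-\langle a^*,M\rangle|\le\Delta\|M\|_F\qquad\text{if }\operatorname{rank}M\le2q. \tag{10}$$

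Let $U$ be centred, with finitely many values in $\mathcal M_q$. Let $U_1,\dots,U_L$ be independent copies, and let $\Pi_i$ be the orthogonal projection on the range of $U_i$. Let $\Xi_i,\Xi_i'$ be independent $d\times q$ matrices with i.i.d. $\mathcal N(0,1/q)$ entries. Set

$$B_L=\frac1{\sqrt L}\sum_iU_i\Xi_i,\qquad G_L=\frac1{\sqrt L}\sum_i\Big(\Pi_i\Xi_i+\sqrt{q/d}\ \Xi_i'\Big),\qquad F_L=\mathbb E\,m(B_LG_L^T).$$

Write $\mathbb E'$ for expectation given $U_1,\dots,U_L$. Then

$$\mathbb E'B_LG_L^T=\bar U:=\frac1L\sum_iU_i,\qquad\mathbb E'G_LG_L^T=\Theta:=\frac1L\sum_i\Pi_i+\frac qdI,\qquad\mathbb E'\|B_L\|_F^2\le1 .$$

Suppose that the column pairs $(b,g)$ of $(B,G_L)$ are conditionally i.i.d. and centred Gaussian. A centred Gaussian vector satisfies $\mathbb E\|x\|_2^4\le3(\mathbb E\|x\|_2^2)^2$, and $\mathbb E'\|g\|_2^2=\operatorname{Tr}\Theta/q\le2$. Therefore

$$\mathbb E'\|BG_L^T\|_F^2\le\|\mathbb E'BG_L^T\|_F^2+q\,\mathbb E'\big[\|b\|_2^2\|g\|_2^2\big]\le\|\mathbb E'BG_L^T\|_F^2+6\,\mathbb E'\|B\|_F^2. \tag{11}$$

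In particular, $\mathbb E\|B_LG_L^T\|_F^2\le7$.

**Start.** Given $U_1$, both $U_1$ and $B_1G_1^T$ lie in the fixed subspace $\{M:M=\Pi_1M\}$, and $\mathbb E'B_1G_1^T=U_1$. By (5), $|F_1-\mathbb Em(U)|\le(1+\sqrt7)C_0$.

**Doubling.** Let $(B,G)$ and $(B',G')$ be independent copies of $(B_L,G_L)$. Both pairs $(B^\pm,G^\pm)=(B\pm B',G\pm G')/\sqrt2$ have the law of $(B_{2L},G_{2L})$, and

$$BG^T+B'G'^T=B^+(G^+)^T+B^-(G^-)^T .$$

The rows of these four products lie in the span of the columns of $G$ and $G'$, which has dimension at most $2q$. By (5), $|F_L-F_{2L}|\le2\sqrt7\,C_0$.

**Conclusion of the proof.** Write $B_L=\bar U\Theta^{-1}G_L+B^\perp$. Given $U_1,\dots,U_L$, the matrix $B^\perp$ is centred Gaussian and independent of $G_L$. Since $m$ is odd, $\mathbb Em(B^\perp G_L^T)=0$.

The matrix $M=\bar U\Theta^{-1}G_LG_L^T$ has rank at most $q$. It satisfies $\mathbb E'M=\bar U$, so it is centred. Moreover,

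$$\mathbb E'\|\bar U\Theta^{-1}G_L\|_F^2=\operatorname{Tr}(\bar U\Theta^{-1}\bar U)\le\frac dq\|\bar U\|_F^2,\qquad\mathbb E\|\bar U\|_F^2\le\frac1L .$$

By (11), $\mathbb E\|M\|_F^2\le7d/(qL)$. Choose a power of two $L\asymp d/q$ for which $\mathbb E\|M\|_F\le1/14$. Then $\mathbb Em(M)\le\Delta/14$ by (10).

Finally, $B_LG_L^T=M+B^\perp G_L^T$, and the rows of all three matrices lie in the column space of $G_L$. By (5), $F_L\le C+\Delta/14$. Summing over the doublings gives $\mathbb Em(U)\le C\log(2L)+\Delta/14$. Lemma 5 yields $\Delta\lesssim\log(2d/r)$. ∎

### 6.7 Proof of the lower bounds

Call $\xi$ a *Pareto variable* if $\mathbb P(\xi>t)=1/t$ for $t\ge1$.

**Lemma 6.** *Let $\zeta_1,\dots,\zeta_n$ be independent, each an average of $b\ge1$ independent Pareto variables, and let $\bar\zeta$ be their average.*

1. *If $\|\alpha\|_1\le1$, then $\sum\alpha_i\zeta_i$ is within $96$ of its median with probability at least $15/16$.*
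2. *$\operatorname{Med}\bar\zeta-\operatorname{Med}\zeta_1\ge\log n-96$.*

*Proof.* Consider $\sum\beta_i\xi_i$, where the $\xi_i$ are independent Pareto variables, $\beta_i\ne0$ and $\|\beta\|_1\le1$. Let $T_i=32/|\beta_i|$. With probability at least $31/32$, no $\xi_i$ exceeds $T_i$.

We have $\mathbb E\min(\xi_i,T_i)=1+\log T_i$ and $\mathbb E\min(\xi_i,T_i)^2\le2T_i$. So the truncated sum has variance at most $64$ and mean

$$\phi(\beta)=\sum_i\beta_i\big(1+\log(32/|\beta_i|)\big).$$

By Chebyshev's inequality, $|\sum\beta_i\xi_i-\phi(\beta)|\le48$ with probability at least $1-1/32-1/36>15/16$. The median is then within $48$ of $\phi(\beta)$, which proves the first claim. For an average of $k$ variables, $\phi=1+\log(32k)$. Taking $k=b$ and $k=nb$ proves the second. ∎

If two random directions $u,v\in V$ have the same mean, then $\mathbb Em(u)-\mathbb Em(v)\le2\Delta_V$. In each case below, every projection of $Y$ on $V$ has the form $\sum\alpha_i\zeta_i$ with $\|\alpha\|_1\le1$. Hence $\sigma_V\le96$.

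**General norms.** Take $x_1,\dots,x_n$ from Definition 1, and let $Y=\frac12\sum\zeta_ix_i$. Every $v\in\mathcal B^*$ has $\sum|\langle x_i,v\rangle|\le2$. By the Hahn–Banach theorem there are $v_i\in\mathcal B^*$ with $\langle x_j,v_i\rangle=\mathbf 1_{i=j}$. Comparing their average with a uniformly chosen $v_i$ gives $\Delta_V\ge(\log n-96)/4$.

**Sparse directions.** Let $n=\min(s,\lfloor d/s\rfloor)$ and $s'=n\lfloor s/n\rfloor\in[s/2,s]$. Take disjoint sets $I_1,\dots,I_n$ of $s'$ coordinates each, and let $Y=s^{-1/2}\sum\zeta_i\mathbf 1_{I_i}$. The condition on $\alpha$ holds because $\|v\|_1\le\sqrt s$ on $\mathcal U_s$.

Partition $\bigcup I_i$ into sets $J_1,\dots,J_n$, each meeting every $I_i$ in $s'/n$ points. The unit vectors $\mathbf 1_{I_i}/\sqrt{s'}$ have the same average as the unit vectors $\mathbf 1_{J_i}/\sqrt{s'}$. The corresponding projections are $\sqrt{s'/s}\,\zeta_i$ and $\sqrt{s'/s}\,\bar\zeta$. Again $\Delta_V\ge(\log n-96)/4$.

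**Low-rank directions.** Let $n=\lfloor d/r\rfloor$ and $Y=r^{-1/2}\operatorname{diag}(\zeta)\otimes I_r$, padded with zeros. The condition on $\alpha$ holds because the nuclear norm is at most $\sqrt r$ on $\mathcal M_r$.

For a unit vector $u\in\mathbb R^n$, the matrix $r^{-1/2}uu^T\otimes I_r$ belongs to $\mathcal M_r$ and gives the projection $\sum u_i^2\zeta_i$. Its mean is the same whether $u$ is uniform on the canonical basis or on $\{\pm n^{-1/2}\}^n$. So $\Delta_V\ge(\log n-96)/2$.

In all three cases $\kappa(V)\ge(\log n-96)/384$, so $1+\kappa(V)\gtrsim\log(2n)$. This completes the proofs of Theorems 1, 2 and 3. ∎

### 6.8 Proof of Theorem 4

We use [4, Lemma 2], with the usual measurability conventions. It concerns a class $\mathcal F$ of Boolean functions of a block, each vanishing on an uncorrupted block with probability at least $15/16$. If $K\ge C(\mathrm{VC}(\mathcal F)\vee|\mathcal O|)$, then with probability at least $1-e^{-K/128}$, every $f\in\mathcal F$ vanishes on at least $3K/4$ of the observed blocks.

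Take for $\mathcal F$ the functions $\mathbf 1\{\langle\bar x,v\rangle>m(v)+\tau\}$, $v\in V_0$, where $\bar x$ is the block mean. Their zero sets are closed half-spaces with normals in $V_0$. On points $x_1,\dots,x_k$, a nonempty trace of such a half-space has the form $\{i:\langle x_i-x_l,u\rangle\ge0\}$ for some $l$ and some $u\in V_0$.

Let $\nu=\mathrm{VC}(V_0)\ge1$. By Sauer's lemma, shattering $k\ge\nu$ points requires $2^k\le1+k(ek/\nu)^\nu$. So $\mathrm{VC}(\mathcal F)\lesssim\nu$.

On the event of the lemma, $\operatorname{Med}_k\langle\bar X_k,v\rangle\le m(v)+\tau$ for all $v\in V_0$. By symmetry, the empirical and true medians differ by at most $\tau$ on $V_0$.

Let $a^*$ attain $\Delta_V$ for the law of $\bar Y_1$. Since $\sigma_V\le\tau$, we have $\Delta_V\le\kappa(V)\tau$. The objective in (1) is at most $\tau+\Delta_V$ at $a^*$, hence also at $\hat\mu_K$. Therefore

$$|\langle\hat\mu_K-a^*,v\rangle|\le2(\tau+\Delta_V)$$

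on $V_0$, and by convexity on $V$. The error of $\hat\mu_K$ is thus at most $2\tau+3\Delta_V$.

For the converse, sample from the laws of Section 6.7 with $b=1$. Their block means are the same laws with $b$ equal to the block size. So $\tau=96$ is valid, and every point has error at least $(\log n-96)/4$. Since $\kappa(V)\lesssim\log(2n)$ in each case, the claim follows. ∎
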